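# Tight Bounds for Wide-Neighborhood Path Following in Terms of the Dimension and $\bar\chi_A$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the line segments needed to follow the central path of a linear program with $m$ unknowns and any number of inequality constraints. The segments must lie in a wide neighborhood, in which every slack is at least $\eta$ times its largest value at the current objective level. For $m\ge4$, $\eta\le(2m)^{-4}$ and $\chi\ge\eta^{-30}$, the worst case over bounded problems with $\bar\chi_A\le\chi$ is $\Theta(m^2\log\chi/\log(1/\eta))$ segments. For matrices with entries $0,\pm1$ and $\eta=m^{-\gamma}$, with $\gamma>4$ fixed, it is $\Theta(m^3)$. The lower bounds do not depend on the choice of barrier. The upper bounds are geometric and are not accompanied by an algorithm. In the narrow neighborhood used by Vavasis and Ye, the number $n$ of constraints matters: if $n\ge\max(3m^2,10^4)$ and $\chi\ge n^{40}$, then $\Omega(\min\{mn,\ m^{1.5}\sqrt n\log\chi\})$ segments can be necessary.

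## 1 Path-following methods

We study linear programs in dual format:

$$\begin{array}{ll}\text{minimize}& b^Ty\\ \text{subject to}& A^Ty\ge c.\end{array}\tag{1}$$

The $m\times n$ matrix $A$ has rank $m$ and columns $a_1,\dots,a_n$. We assume that $b\ne0$ and that the feasible region $F$ is bounded and has a strictly feasible point. Logarithms are natural.

Vavasis and Ye [14] proved that the central path of (1) consists of $O(n^2)$ straight and curved segments. Along a curved segment the path parameter drops by at most a factor $(n\bar\chi_A)^{O(n)}$, where $\bar\chi_A$ is a condition number of $A$ alone. In their fifth concluding question they ask whether the number of curved segments and their length are really so large. The work of a path-following method depends on the two together. We determine how large their combined effect can be in dimension $m$.

We use a neighborhood $N(\eta)$ that does not refer to any barrier. Our first theorem states that, for $\eta\le(2m)^{-4}$, it can be traversed with

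$$O\!\left(m^2+m^2\,\frac{\log\bar\chi_A}{\log(1/\eta)}\right)$$

line segments, whatever $n$, $b$ and $c$ may be. Our second theorem gives problems that attain this bound once $\bar\chi_A$ is allowed to exceed a fixed power of $1/\eta$. They have $\Omega(m^2)$ curved segments, and along each of them the objective drops by a fixed power of $\bar\chi_A$.

A two-dimensional problem shows where the logarithm comes from:

$$\begin{array}{ll}\text{minimize}&\xi\\ \text{subject to}&0\le\xi\le1,\quad 0\le w\le\rho^l\xi+\rho^{-l}\quad(l=0,\dots,p).\end{array}$$

The upper bounds on $w$ are tangents to the parabola $w=2\sqrt\xi$. If $\rho$ is large, the path must turn at each of the $p$ corners, while $\log\bar\chi_A=O(p\log\rho)$. A product of $m/2$ such polygons gives $mp/2$ turns. To gain another factor of $m$, we make the path run through every polygon $\Omega(m)$ times. The polygons must then be linked, and linking them in a chain would multiply their condition numbers. We avoid this by measuring all of them against one common variable.

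The bound of $O(n^{3.5}\log(n\bar\chi_A))$ iterations due to Vavasis and Ye was lowered to $O(n^{2.5}\log n\log(n\bar\chi_A))$ by Dadush, Huiberts, Natura and Végh [5]. Our neighborhood comes from the "max central path" of Allamigeon et al. [2]. Dadush et al. [6] analyze that path one coordinate at a time by decomposing points into circuits, an idea that we use in Lemma 3. The resulting iteration bounds are sums over all $n$ constraints.

On the side of lower bounds, Mizuno, Megiddo and Tsuchiya [9] found a problem with more than $n^2/8$ crossover events. That count has no factor of $\log\bar\chi_A$. Allamigeon, Benchimol, Gaubert and Joswig [1] and Allamigeon, Gaubert and Vandame [3] obtained exponentially many segments from extremely ill-conditioned matrices. Lemma 4 is a quantitative form of their argument that a segment cannot pass a corner. We know of no published lower bound containing the product $m^2\log\bar\chi_A$, and of none that is cubic in the dimension for small-integer matrices.

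Sections 2 and 3 describe the neighborhoods and the condition numbers. Section 4 proves the upper bound and Section 5 the matching lower bound. Section 6 treats integer data, and Section 7 treats the narrow neighborhood of [14].

## 2 Neighborhoods of the central path

Let $s_i(y)=a_i^Ty-c_i$, and let $\operatorname{gap}(y)$ be $b^Ty$ minus the optimal value. For $g\ge0$ define

$$F_g=\{y\in F:\operatorname{gap}(y)\le g\},\qquad M_i(g)=\max\{s_i(y):y\in F_g\}.$$

Each $M_i$ is continuous, concave, nonnegative and nondecreasing. Hence $M_i(g)/g$ is nonincreasing. For $0<\eta<1$ let

$$N(\eta)=\{y\in F:\ s_i(y)\ge\eta M_i(\operatorname{gap}(y))\text{ for all }i\}.$$

**Definition.** A point $y\in F$ is an **$\eta$-center** if $s_i(y)\ge\eta\max_Fs_i$ for all $i$. An **$\eta$-path** is a polygonal curve in $N(\eta)$ from an $\eta$-center to an optimal solution.

The proximity measure of [14] can be written, for strictly feasible $y$, as

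$$\delta(y,\mu)=\min\{\|Sx-e\|:Ax=b/\mu\},$$

where $S=\operatorname{diag}(s(y))$ and $e$ is the vector of 1's. An *approximate analytic center* is a strictly feasible point with $\|Sx-e\|\le3/4$ for some $x$ satisfying $Ax=0$. The next lemma is essentially known [2]. It shows that a lower bound for $N(\eta)$ applies to the usual path-following methods.

**Lemma 1.**

1. *If $\delta(y,\mu)\le3/4$ for some $\mu>0$, then $y\in N(1/(7n))$. An approximate analytic center is a $1/(7n)$-center.*
2. *The central path of any $\nu$-self-concordant barrier for $F$ lies in $N(1/(4\nu))$. The minimizer of the barrier is a $1/(4\nu)$-center.*

PROOF. Let $y'\in F$ have $\operatorname{gap}(y')\le\operatorname{gap}(y)$. For the claims about centers, let $y'\in F$ be arbitrary.

In part 1 we have $1/4\le x_is_i(y)\le7/4$ and $x^Ts(y')\le x^Ts(y)\le7n/4$. Thus $s_i(y')\le7n/(4x_i)\le7n\,s_i(y)$.

In part 2 the barrier $\Phi$ satisfies $\nabla\Phi(y)^T(y'-y)\ge0$. By [10, Theorem 4.2.5], this implies that $y'-y$ has local norm at most $\nu+2\sqrt\nu$ at $y$. The unit ball of that norm about $y$ lies in $F$. Therefore $s_i(y')\le(1+\nu+2\sqrt\nu)s_i(y)\le4\nu s_i(y)$. ∎

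## 3 The parameters $\bar\chi_A$ and $\kappa_A$

The number $\bar\chi_A$ is the supremum of $\|A^T(ADA^T)^{-1}AD\|$ over positive definite diagonal matrices $D$. It equals the maximum of $\|B^{-1}A\|$ over nonsingular $m\times m$ submatrices $B$ of $A$ [13].

Call $d\ne0$ *elementary* if the equations $a_i^Td=0$ that it satisfies determine it up to scale. Let $\kappa_A$ be the largest ratio $|a_i^Td|/|a_j^Td|$ with $d$ elementary and $a_j^Td\ne0$. The rows of the matrices $B^{-1}A$ are precisely the vectors $A^Td/(a_j^Td)$. So $\kappa_A$ is the largest absolute value of an entry of such a matrix, and

$$\kappa_A\le\bar\chi_A\le n\kappa_A.\tag{2}$$

We need one classical fact about elementary vectors.

**Lemma 2** [11]. *Every $y\in\mathbb R^m$ is a sum of at most $m$ elementary vectors $d$, each having $a_i^Td$ between $0$ and $a_i^Ty$ for all $i$.*

## 4 A bound that does not involve $n$

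In this section $\eta\le(2m)^{-4}$, $\kappa=\kappa_A$, and

$$R=\frac1{(m+1)\eta}\ge8m^3.$$

Translate the problem so that $y=0$ is optimal. Then $\operatorname{gap}(y)=b^Ty$. After a linear change of variables, $A$ contains an identity matrix, and so its entries are at most $\kappa$ in absolute value.

Call an interval $[g_1,g_0]$, with $0\le g_1<g_0$, **flat** if

$$M_i(\lambda g_0+(1-\lambda)g_1)\le R\,\bigl(\lambda M_i(g_0)+(1-\lambda)M_i(g_1)\bigr)\tag{3}$$

for all $i$ and all $\lambda\in[0,1]$. We will cross each flat interval in one step. An interval that is not flat reveals a new feasible direction, as follows.

**Lemma 3.** *If $[g_1,g_0]$ is not flat, then there are an index $i$, an elementary vector $d$ and a number $t>g_1$ such that*

$$b^Td=1,\qquad td\in F,\qquad a_i^Td>\frac R{2m}\cdot\frac{M_i(g_0)}{g_0}.$$

PROOF. Suppose (3) fails for $i$ at $g=\lambda g_0+(1-\lambda)g_1$. Then $g>0$. Since $M_i(g_0)\ge M_i(g_1)\ge(g_1/g_0)M_i(g_0)$, we obtain

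$$M_i(g)>RM_i(g_1)\quad\text{and}\quad M_i(g)/g>RM_i(g_0)/g_0.\tag{4}$$

Let $y\in F_g$ attain $M_i(g)$. Because $s_i(0)\le M_i(g_1)\le M_i(g)/2$, we have $a_i^Ty\ge M_i(g)/2$.

Decompose $y$ by Lemma 2. Each summand is feasible, since its slacks lie between those of $0$ and those of $y$. The gaps of the summands are therefore nonnegative, and they add up to at most $g$.

One summand $d'$ has $a_i^Td'\ge M_i(g)/(2m)$, which exceeds $M_i(g_1)$ by (4). Hence $t=b^Td'$ lies in $(g_1,g]$. Take $d=d'/t$ and apply the second inequality of (4). ∎

We can now prove the first main result.

**Theorem 1.** *If $\eta\le(2m)^{-4}$, then (1) has an $\eta$-path with at most*

$$9m^2+24m^2\,\frac{\log\kappa_A}{\log(1/\eta)}$$

*segments. By (2), the same holds with $\bar\chi_A$ in place of $\kappa_A$.*

PROOF. First we bound the size of any finite family of intervals that are not flat and have disjoint interiors. Attach to each interval a pair $(i,d)$ from Lemma 3.

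Let $(i,d)$ belong to $[g_1,g_0]$, and let $d'$ belong to an interval lying above it. Then $g_0d'\in F_{g_0}$. Both $s_i(g_0d')$ and $s_i(0)$ lie in $[0,M_i(g_0)]$, so

$$|a_i^Td'|\le\frac{M_i(g_0)}{g_0}<\frac{2m}R\,a_i^Td.\tag{5}$$

By duality, $b=\sum_{j\in J}x_ja_j$, where $|J|\le m$, and $x_j>0$ and $s_j(0)=0$ for $j\in J$. For each of our vectors $d$, the numbers $x_ja_j^Td$ are nonnegative and have sum 1. Assign $d$ to an index $j\in J$ with $1/m\le x_ja_j^Td\le1$.

Fix $j$. Let $v_1,\dots,v_N$ be the vectors assigned to $j$, multiplied by $x_j$ and listed from the highest interval to the lowest. These vectors are elementary. Hence every nonzero entry of $A^Tv_l$ has absolute value between $1/(m\kappa)$ and $\kappa$. In particular $\|v_l\|\le\sqrt m\,\kappa$.

Put $\epsilon=2/(R\kappa^2)$. Let $T_l$ consist of $v_1,\dots,v_l$ and the $m$ coordinate vectors scaled by $\epsilon$. If $i$ is the index attached to $v_l$, then $a_i^Tv_l>0$ and

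$$|a_i^Tv|\le\frac{2m}R\,a_i^Tv_l\quad\text{for all }v\in T_{l-1}.\tag{6}$$

For $v_1,\dots,v_{l-1}$ this is (5). For the scaled coordinate vectors it follows from $\epsilon\kappa=(2m/R)\cdot1/(m\kappa)$.

Let $V_l$ be the largest absolute value of a determinant of $m$ vectors from $T_l$. Expand $v_l$ in a basis that attains $V_{l-1}$. By (6), some coefficient has absolute value at least $R/(2m^2)$. Exchanging the corresponding vector for $v_l$ gives

$$V_l\ge\frac R{2m^2}V_{l-1}\ge\frac{V_{l-1}}{4m^3\eta}\ge\eta^{-1/4}V_{l-1}.$$

Now $V_0=\epsilon^m$, and $V_N\le(\sqrt m\,\kappa)^m$ by Hadamard's inequality. Since $\sqrt m\,\kappa/\epsilon\le\kappa^3/\eta$, we get $\eta^{-N/4}\le(\kappa^3/\eta)^m$. Summing over $j\in J$, the family has at most

$$Q=4m^2\left(1+\frac{3\log\kappa}{\log(1/\eta)}\right)$$

members.

Next we construct the path. Let $g_0$ be the largest gap in $F$. Given $g_l>0$, let $g_{l+1}\in[0,g_l/2]$ be the smallest number for which $[g_{l+1},g_l]$ is flat. It exists because $[g_l/2,g_l]$ is flat and (3) is a closed condition. None of $[g_2,g_0],[g_4,g_2],\dots$ is flat. So the sequence reaches $0$ after at most $2Q+1$ steps, which is within the stated bound.

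Let $y_l$ be the centroid of $F_{g_l}$, taken in its affine hull. A convex body $K$ of dimension at most $m$ with centroid $0$ satisfies $-K\subset mK$. It follows that $s_i(y_l)\ge M_i(g_l)/(m+1)$. Thus $y_0$ is an $\eta$-center, and the last $y_l$ is optimal.

Finally, the point $\lambda y_l+(1-\lambda)y_{l+1}$ has gap at most $g=\lambda g_l+(1-\lambda)g_{l+1}$. By (3), its $i$th slack is at least $M_i(g)/((m+1)R)=\eta M_i(g)$. Hence it lies in $N(\eta)$. ∎

Scaling the constraints does not change $N(\eta)$. So $\kappa_A$ may be replaced by its infimum over positive column scalings.

## 5 A problem with many long curved segments

All of our examples use integers $k,p\ge1$ and numbers

$$\rho>1,\qquad\Theta\ge\max(\rho^{2p},2),\qquad D=\Theta^{k+1},\qquad\Xi=D^{2k+1}/\eta.$$

For $1\le i,j\le k$ and $0\le l<p$, define

$$\phi_j(z)=\min_{0\le l'\le p}\bigl(\rho^{l'}z+\rho^{-l'}\Theta^j\bigr),\qquad I_{ijl}=\bigl(D^{2i}\Theta^j\rho^{-2l-2},\ D^{2i}\Theta^j\rho^{-2l}\bigr).$$

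The $k^2p$ intervals $I_{ijl}$ are disjoint and lie between $1$ and $D^{2k+1}$.

**Lemma 4.** *Suppose a problem has constraints $w_j\ge0$ for $j=1,\dots,k$. Let $W_j(g)$ be the maximum of $w_j$ over $F_g$. Suppose that*

$$D^i\phi_j(z)/\Gamma\le W_j(D^{2i}z)\le\Gamma D^i\phi_j(z)\tag{7}$$

*whenever $1\le i,j\le k$ and $\Theta^{j-1}\le z\le\Theta^j$, and that $\rho>4\Gamma^2/\eta$. Then there is no line segment in $N(\eta)$ along which the gap takes all values of an interval $I_{ijl}$. Consequently, a polygonal curve in $N(\eta)$ that lowers the gap from $D^{2k+1}$ to $1$ has more than $k^2p$ segments.*

PROOF. Let $g=D^{2i}\Theta^j\rho^{-2l-1}$, so that $I_{ijl}=(g/\rho,\rho g)$. Put $H=D^i\Theta^j\rho^{-l}$.

At $z=\Theta^j\rho^{-2l-1}$, each sum in the definition of $\phi_j$ is at least $\Theta^j\rho^{-l}$. Its second term shows this when $l'\le l$, and its first term does when $l'>l$. At the two ends of the interval we use $l'=l$ and $l'=l+1$. We obtain

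$$W_j(g)\ge H/\Gamma,\qquad W_j(\rho g)\le2\Gamma H,\qquad W_j(g/\rho)\le2\Gamma H/\rho.$$

Consider a feasible segment whose endpoints have gaps $g_0\ge\rho g$ and $g_1\le g/\rho$. Its point of gap $g$ puts weight at most $g/g_0$ on the first endpoint. At that point

$$w_j\le\frac g{g_0}W_j(g_0)+W_j(g_1)\le\frac{W_j(\rho g)}\rho+W_j(g/\rho)\le\frac{4\Gamma H}\rho<\eta W_j(g).$$

So the segment leaves $N(\eta)$. A polygonal curve as in the statement must therefore have a vertex with gap in each $I_{ijl}$. ∎

The main example has $3k+1$ unknowns:

$$\begin{array}{lll}\text{minimize}&\sum_{i=1}^kD^i\xi_i\\ \text{subject to}&0\le\xi_i\le\Xi&(1\le i\le k),\\ &0\le u_j\le\xi_i+D^i\Theta^j&(1\le i\le k,\ 0\le j\le k),\\ &0\le w_j\le\rho^lu_0+\rho^{-l}u_j&(1\le j\le k,\ 0\le l\le p).\end{array}\tag{8}$$

Its feasible region is bounded and has a strictly feasible point, and its optimal value is $0$. The path passes through rounds $i=k,\dots,1$. In round $i$ the variables $u_j$ fall together with $\xi_i$, and they stop one at a time at the levels $D^i\Theta^j$. When $u_j$ stops, $u_0$ keeps falling, and the path runs along the $j$th polygon. In the next round the $u_j$ fall together again.

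**Lemma 5.** *Let $g=D^{2i}z$ with $1\le i\le k$ and $1\le z\le\Theta^k$. Every point of $F_g$ has $u_j\le D^i(z+\Theta^j)$ for all $j$, and some point of $F_g$ has $u_j=D^i(z+\Theta^j)/k$ for all $j$. Problem (8) satisfies (7) with $\Gamma=\max(k,2)$.*

PROOF. On $F_g$ we have $\xi_i\le g/D^i=D^iz$, which gives the upper bound.

Now set $\xi_{i'}=g/(kD^{i'})$ for all $i'$, and set $u_j$ as stated. The constraints on $u_j$ with $i'=i$ hold. For $i'\ne i$, one of $\xi_{i'}$ and $D^{i'}$ is at least $D^{i+1}/k$. This is at least $u_j$, because $z+\Theta^j\le2\Theta^k\le D$.

To obtain (7), take $w_j$ as large as (8) permits, and use $z+1\le2z$ and $z+\Theta^j\le2\Theta^j$. ∎

The next lemma shows that the $k$ polygons do not compound one another's ill conditioning.

**Lemma 6.** *Let $\theta=1-1/\rho$. The matrix of (8) has $\kappa_A\le4\rho^{4p}/\theta^2$.*

PROOF. Write $f_{jl}=\rho^lu_0+\rho^{-l}u_j$. Up to sign, the columns of $A$ are the linear forms

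$$\xi_i,\quad u_j,\quad\xi_i-u_j,\quad w_j,\quad f_{jl}-w_j.$$

We will use the identity

$$f_{jl'}-f_{jl}=(\rho^{l'}-\rho^l)(u_0-\rho^{-l-l'}u_j).\tag{9}$$

Let $d=(\xi,u,w)$ be elementary. Suppose first that, for some $j$, no form containing $w_j$ vanishes at $d$. Then $d$ is a multiple of that coordinate vector, and its nonzero forms all have the same absolute value.

Otherwise each $w_j$ equals $0$ or some $f_{jl}$. Eliminate the $w_j$ from the equations that $d$ satisfies. By (9), the remaining equations have the forms

$$\xi_i=0,\qquad u_j=0,\qquad\xi_i=u_j,\qquad u_j=\pm\rho^qu_0\quad(q\in\{0,\dots,2p\}),$$

and they determine $(\xi,u)$ up to scale. Let $T=\{0,\pm1,\pm\rho,\dots,\pm\rho^{2p}\}$.

If $u_0\ne0$, scale so that $u_0=1$. Suppose a coordinate of $(\xi,u)$ had a value $t\notin T$. The indicator vector of the coordinates equal to $t$ would then be a second, independent solution. So all coordinates lie in $T$.

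If $u_0=0$, the indicator vector of any nonzero value is a solution. So we may scale $(\xi,u)$ to have entries $0$ and $1$.

In both cases $u_0\in\{0,1\}$ and all coordinates of $(\xi,u)$ lie in $T$. Every form is therefore at most $4\rho^{2p}$ in absolute value. Two distinct signed integer powers of $\rho$ differ by at least $\theta$ times the larger of their absolute values. Hence each of $\xi_i$, $u_j$, $\xi_i-u_j$ and $f_{jl}$ is zero or at least $\theta\rho^{-p}$ in absolute value. The product (9) is zero or at least $\theta^2\rho^{-2p}$ in absolute value. This covers all the forms. ∎

We come to the second main result.

**Theorem 2.** *Let $m\ge4$, $0<\eta<1$ and $\chi\ge(m/\eta)^{24}$. There is a problem (1) with $m$ unknowns, at most $m^2+m\log\chi$ constraints and $\bar\chi_A\le\chi$, for which every $\eta$-path has at least*

$$\frac{m^2\log\chi}{1728\log(m/\eta)}$$

*segments.*

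PROOF. Use (8) with

$$k=\lfloor(m-1)/3\rfloor,\qquad\rho=\lceil5m^2/\eta\rceil,\qquad p=\lfloor\log\chi/(6\log\rho)\rfloor.$$

To reach dimension $m$, add at most two unknowns that are confined to $[0,1]$ and occur nowhere else. This changes neither $\kappa_A$ nor the functions $W_j$.

We have $k\ge m/6$ and $\rho\le(m/\eta)^4$. Thus $p\ge1$ and $p\ge\log\chi/(48\log(m/\eta))$. The number of constraints is

$$n\le2k+(k+1)^2+k(p+2)+4\le m^2+mp\le\rho^p.$$

By (2) and Lemma 6, $\bar\chi_A\le16n\rho^{4p}\le\rho^{6p}\le\chi$.

An $\eta$-center has $\xi_1\ge\eta\Xi$, so its gap is at least $D^{2k+1}$. Lemmas 4 and 5 now give more than $k^2p$ segments. ∎

When $\eta\le(2m)^{-4}$ we have $m/\eta\le\eta^{-5/4}$, and the two theorems meet.

**Corollary 1.** *Let $m\ge4$, $\eta\le(2m)^{-4}$ and $\chi\ge\eta^{-30}$. Among problems (1) with $m$ unknowns and $\bar\chi_A\le\chi$, the worst case for the least number of segments of an $\eta$-path is*

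$$\Theta\!\left(m^2\,\frac{\log\chi}{\log(1/\eta)}\right),$$

*with absolute constants.*

The example also bears on the two quantities in the question of Vavasis and Ye. For fixed $(i,j)$, the closures of the intervals $I_{ijl}$ fill a range of gaps of ratio $\rho^{2p}\ge\bar\chi_A^{1/3}$. The matrix does not depend on $\Theta$, so these $k^2$ curved segments can be moved arbitrarily far apart.

If instead $\Theta=\rho^{2p}$, the $k$ ranges of one round join into a single range of ratio at least $\bar\chi_A^{k/3}$. Within it, no step in $N(\eta)$ lowers the gap by a factor of $\rho^4$. So an unbroken curved segment can have a ratio whose exponent grows linearly with the dimension.

## 6 Integer data

Tardos [12] showed that (1) can be solved in strongly polynomial time when $A$ has small integer entries. For such matrices we can state the worst case in terms of $m$ alone.

We need a cone, described with coefficients $0,\pm1$, that multiplies a variable by $m^{\Omega(m)}$. The following construction adapts the Fourier argument of Håstad [8] and of Alon and Vũ [4].

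Let $t\ge4$, and introduce an unknown $\pi_\omega$ for each $\omega\in\{\pm1\}^t$. For $\alpha\subset\{1,\dots,t\}$ let

$$\hat\pi(\alpha)=\sum_\omega\pi_\omega\prod_{i\in\alpha}\omega_i,\qquad P_\alpha=\sum_{\omega:\ \omega_i=1\ (i\in\alpha)}\pi_\omega=2^{-|\alpha|}\sum_{\beta\subset\alpha}\hat\pi(\beta).$$

The last equality comes from expanding $\prod_{i\in\alpha}(1+\omega_i)$. List the sets of size at least $t/2$ as $\alpha_1,\dots,\alpha_r$, in order of nondecreasing size. Then $2^{t-1}\le r<2^t$. With further unknowns $v_0,\dots,v_r$, impose

$$\hat\pi(\beta)\ge0\ \ (\text{all }\beta),\qquad0\le v_q\le\hat\pi(\alpha_q),\quad P_{\alpha_q}\le v_{q-1}\ \ (1\le q\le r).\tag{10}$$

All coefficients in (10) are $0$ or $\pm1$.

**Lemma 7.** *The section $v_0=1$ of the cone (10) is bounded and has a strictly feasible point. Let $\Lambda_q$ be the maximum of $v_q$ on this section. Then $\Lambda_q\le2^t\Lambda_{q-1}$ and $\Lambda_r\ge\sigma^r$, where $\sigma=2^{t/2-1}$.*

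PROOF. On the cone we have $v_q\le\hat\pi(\alpha_q)\le2^tP_{\alpha_q}\le2^tv_{q-1}$. Since $\alpha_r$ is the full set, every $\hat\pi(\beta)$ is at most $2^tv_{r-1}$. The map $\pi\mapsto\hat\pi$ is invertible, so the section is bounded.

Choose $\hat\pi(\alpha_q)=v_q=\sigma^q$, and $\hat\pi(\beta)=0$ for the other sets. Since $\sigma\ge2$,

$$P_{\alpha_q}\le2^{-t/2}(\sigma+\dots+\sigma^q)<2^{1-t/2}\sigma^q=v_{q-1}.$$

Thus $\Lambda_r\ge\sigma^r$. Raising every $\hat\pi(\beta)$ slightly makes all the inequalities strict. ∎

**Theorem 3.** *Fix $\gamma>4$ and let $\eta=m^{-\gamma}$. For large $m$, every problem (1) whose matrix has entries $0,\pm1$ has an $\eta$-path with $O(m^3)$ segments. For some such problem with $O(m^3)$ constraints, every $\eta$-path has $\Omega(m^3)$ segments. The constants depend only on $\gamma$.*

PROOF. Cramer's rule and Hadamard's inequality give $\kappa_A\le m^{m/2}$. So the upper bound follows from Theorem 1.

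For the lower bound, let $k=\lfloor m/4\rfloor$ and choose $t$ with $m/8<2^t\le m/4$. Let $\rho=\lceil5m^4/\eta\rceil$, and let $p$ be the largest integer with $\rho^p\le\sigma^r$. Then $p$ lies between two positive constant multiples of $m$.

For $0\le l\le p$, let $q(l)$ be the first index with $\Lambda_{q(l)}\ge\rho^l$. By Lemma 7,

$$\rho^l\le\Lambda_{q(l)}\le(m/4)\rho^l.$$

Minimize $\sum_{i=1}^kD^i\xi_i$ subject to (10) and

$$0\le\xi_i\le\Xi,\qquad0\le v_0\le\xi_i+D^i,\qquad0\le w_j\le\xi_i+v_{q(l)}+D^i\Theta^j\rho^{-l},$$

for $1\le i,j\le k$ and $0\le l\le p$. There are at most $m$ unknowns, and we pad as in Theorem 2. The matrix has entries $0,\pm1$. By Lemma 7, the feasible region is bounded and has a strictly feasible point. The optimal value is $0$.

We check (7) with $\Gamma=m^2$. Let $g=D^{2i}z$ with $\Theta^{j-1}\le z\le\Theta^j$. On $F_g$ we have $\xi_i\le D^iz$ and $v_0\le2D^iz$, and hence $v_{q(l)}\le(m/2)\rho^lD^iz$. It follows that $w_j\le mD^i\phi_j(z)$.

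In the other direction, put $\xi_{i'}=g/(kD^{i'})$ for all $i'$, and put $v_0=D^iz/k$. Average $r+1$ points attaining $\Lambda_0,\dots,\Lambda_r$, and scale the average by $v_0$. This gives a solution of (10) with $v_{q(l)}\ge\rho^lD^iz/m^2$ for every $l$.

Set $w_j=D^i\phi_j(z)/m^2$, and set the other $w$'s to zero. The constraints with $i'=i$ hold. For $i'\ne i$, the upper bounds on $v_0$ and $w_j$ are at least $D^{i+1}/k$, so they hold as well. This proves (7).

An $\eta$-center again has gap at least $D^{2k+1}$. Lemma 4 gives more than $k^2p=\Omega(m^3)$ segments. ∎

## 7 Approximately centered steps

Vavasis and Ye keep their steps in the region $\delta(y,\mu)\le3/4$. We now show that no bound like Theorem 1, depending only on $m$ and $\log\bar\chi_A$ polynomially, holds there. We use (8) with a fine polygon, and we repeat the constraints $w_j\ge0$ to press the path against it. Steering the path with repeated constraints is a device of Deza, Nematollahi and Terlaky [7].

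**Theorem 4.** *Let $m\ge4$, $n\ge\max(3m^2,10^4)$ and $\chi\ge n^{40}$. There is a problem (1) with $m$ unknowns, at most $n$ constraints and $\bar\chi_A\le\chi$ that has the following property. Suppose a polygonal curve starts at an approximate analytic center and reaches gap $1$, and each of its points satisfies $\delta(y,\mu)\le3/4$ for some $\mu>0$. Then the curve has*

$$\Omega\bigl(\min\{mn,\ m^{1.5}\sqrt n\log\chi\}\bigr)$$

*segments.*

PROOF. Take $k$ and the padding as in Theorem 2. Let

$$\eta=\frac1{7n},\quad h=\lfloor n/m\rfloor,\quad\epsilon=\frac7{\sqrt h},\quad\rho=\exp\epsilon,\quad p=\Bigl\lfloor\min\Bigl(h,\frac{\log\chi}{8\epsilon}\Bigr)\Bigr\rfloor,\quad\Theta=\rho^{2p}.$$

In (8), write each constraint $w_j\ge0$ a total of $h$ times. Repetition does not change $\kappa_A$. There are at most $m^2+k(p+h)\le n$ constraints.

We have $h\ge\sqrt n\ge100$, so $\epsilon^2\le1/2$ and $1-1/\rho\ge\epsilon/2$. By (2) and Lemma 6,

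$$\bar\chi_A\le16n\rho^{4p}/\epsilon^2\le n^2\sqrt\chi\le\chi.$$

Also $2p\epsilon\ge\min(14n^{1/4},\,10\log n-2)\ge8\log n$. Hence $\Theta\ge n^8$ and $p\ge50$.

Fix $j\ge1$. At a strictly feasible point, define $G=2\sqrt{u_0u_j}$, and define $\tau$ by $u_j/u_0=\rho^{2\tau}$. Then $f_{jl}=G\cosh((l-\tau)\epsilon)$. We claim that every point of the curve satisfies

$$w_j>(1-\epsilon^2)G.\tag{11}$$

Let $x$ attain $\delta(y,\mu)$. The row of $Ax=b/\mu$ belonging to $w_j$ says that the multipliers of the $h$ lower bounds on $w_j$ have the same sum as those of its upper bounds. Each product of a multiplier and its slack lies in $[1/4,7/4]$. Therefore

$$\sum_{l=0}^p\frac{w_j}{f_{jl}-w_j}\ge\frac h7.$$

If (11) failed, we would have $f_{jl}-w_j\ge G\epsilon^2(1+(l-\tau)^2/2)$. The sum of a unimodal function over the integers is at most its maximum plus its integral. So the left side would be at most $(1+\pi\sqrt2)/\epsilon^2<h/7$. This contradiction proves (11).

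Next, suppose one segment of the curve contains two points at which $\tau$ takes integer values $l$ and $l+4$ in $[0,p]$. At both points $w_j\le G$. Divide each vector $(u_0,u_j,w_j)$ by its value of $G$, and add the two. The sum has $w_j\le2$ and $G=2\cosh2\epsilon\ge2(1+2\epsilon^2)$.

This sum is a positive multiple of the vector at some point of the segment, and (11) is homogeneous. So $1>(1-\epsilon^2)(1+2\epsilon^2)$, which is false for $\epsilon^2\le1/2$. Thus the values of $\tau$ on any one segment cover a part of $[0,p]$ of length at most 5.

By Lemma 1, the curve lies in $N(\eta)$ and starts at gap at least $D^{2k+1}$. For each $i$, choose a subarc that runs from gap $D^{2i}\Theta^j$ to gap $D^{2i}\Theta^{j-1}$, with gaps strictly between these values in its interior. By Lemma 5, at its first endpoint

$$u_j/u_0\le2k/\eta\le n^2\le\Theta^{1/4}.$$

At its last endpoint, $u_j/u_0\ge\Theta\eta/(2k)\ge\Theta^{3/4}$. So $\tau$ covers $[p/4,3p/4]$ on the subarc, which must contain at least $p/10-1$ vertices in its interior.

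The $k^2$ subarcs obtained from all $i$ and $j$ have disjoint interiors. Hence the curve has $\Omega(m^2p)$ segments. Finally, $p=\Omega(\min\{n/m,\sqrt{n/m}\log\chi\})$. ∎

## 8 Conclusions

In a sufficiently wide neighborhood, the number of constraints can be removed from the description of the central path given in [14]. The bound that remains is quadratic in the dimension and linear in $\log\bar\chi_A$, and both factors are attained on the same problem. The lower bounds concern methods that follow the path by straight steps. They do not restrict methods that leave the neighborhood or reformulate the problem. Several questions remain.

1. The path in Theorem 1 is defined using the optimal value and centroids. Can a path of comparable length be computed with a few layered least squares steps per segment?

2. Theorem 2 holds for all $\eta$, but Theorem 1 requires $\eta\le(2m)^{-4}$. We do not know the worst case when $\eta$ is close to $1/m$.

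3. We have no matching upper bound for Theorem 4.

4. The example in Theorem 3 has about $m^3$ constraints. How few constraints suffice to force $\Omega(m^3)$ segments with a $0,\pm1$ matrix?
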